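# Learning Nested Differences at the Optimal Rate without Total Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan and Warmuth gave two master algorithms for nested differences of depth $p$ over an intersection-closed class of VC dimension $d$. One errs on trial $t$ with the optimal probability $O(pd/t)$, but remembers every example. The other stores $pd$ examples, and its performance on random examples was left open. We give an efficient master algorithm that attains $O(pd/t)$ while storing $O(pd\log\log p)$ examples, however long it runs. Its batch version makes one pass over $O((pd+\log(1/\delta))/\epsilon)$ examples, which is optimal, using a number of stored examples independent of $\epsilon$. We also determine the worst case rate of the original space efficient algorithm. For fixed depth it is $\Theta((\log t)^{p-1}/t)$, already for quadrants in the plane.

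**Keywords.** nested difference, intersection-closed, space-bounded learning, pac learning, mistake bounds, boosting.

## 1. Introduction

We study how many examples a learner must remember in order to learn as fast as one that forgets nothing. Let $C$ be a class of subsets, or *concepts*, of a domain $X$. The *closure* $\mathrm{CLOS}(S)$ of a set $S$ is the intersection of the concepts containing it. The class is *intersection closed* if every finite subset of a concept has its closure in $C$. The targets to be learned are the *nested differences* $c_1-(c_2-\cdots-(c_{p-1}-c_p)\cdots)$ with all $c_i\in C$. Those of depth at most $p$ form the class $\mathrm{DIFF}^{\le p}(C)$. Throughout, $d\ge1$ is the VC dimension of $C$.

Helmbold, Sloan and Warmuth (1990) introduced two master algorithms, both of which access $C$ only through closures. Their *Total Recall* algorithm stores the whole sample. It errs on the $t$-th random example with probability at most $pd/t$, and it reaches error $\epsilon$ with confidence $1-\delta$ from $O((pd\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples (their Theorems 3 and 4). Their *Space Efficient* algorithm stores at most $pd$ examples, but only a worst case mistake bound was proved for it. Their principal open problem was to analyze this algorithm on random examples, and to find out how much must be remembered for good probabilistic performance.

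The sample size alone has since been settled. Following Auer and Ortner (2007), Darnstädt (2015) proved that the Closure algorithm is optimal for $p=1$; see also Bousquet, Hanneke, Moran and Zhivotovskiy (2020). Hanneke (2016), building on Simon (2015), showed that a majority of consistent hypotheses is optimal for every class. Three voters suffice (Rawal and Zhivotovskiy, 2026). With Total Recall as the subroutine, these methods learn nested differences from $O((pd+\log(1/\delta))/\epsilon)$ examples, but they hold a constant fraction of the sample in memory. Auer (1997) extended the learning of nested differences to malicious noise.

The known ways of saving space have larger sample bounds. The algorithms of Floyd (1989) and of Ameur, Fischer, Höffgen and Meyer auf der Heide (1996) store a bounded number of examples. Boosting by filtering (Schapire, 1990; Freund, 1995) stores a number that grows with $\log(1/\epsilon)$. The closest earlier method is sketched in the conclusion of Helmbold et al. (1990), and trains one level at a time. Training each level to error $\epsilon/p$ takes $O(p^2d/\epsilon)$ examples in all.

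We obtain the optimal sample size with nearly the storage of the Space Efficient algorithm. The table gives the bounds for constant $\delta$ and any constant $\beta>0$, up to constant factors.

| Method | Examples read | Examples stored |
|---|---|---|
| Total Recall, 1990 analysis | $(pd/\epsilon)\log(1/\epsilon)$ | all |
| Optimal votes over Total Recall | $pd/\epsilon$ | $pd/\epsilon$ |
| One level at a time | $p^2d/\epsilon$ | $pd$ |
| **Theorem 1, Part 1** | $pd/\epsilon$ | $pd\log\log p$ |
| **Theorem 1, Part 2** | $p^{1+\beta}d/\epsilon$ | $pd$ |

Theorem 2 gives the on-line rate $O(pd/t)$ with the storage of Part 1 and no knowledge of $p$. Theorem 3 shows that the original Space Efficient algorithm does not attain this rate.

The main new ingredient is an algorithm that fits a single nested difference to several reweightings of the distribution at once. The relative errors it achieves decrease doubly exponentially from one reweighting to the next, while each reweighting costs only $O(pd)$ storage. This allows boosting to finish in $O(\log\log p)$ rounds. Three other ideas are adapted from earlier work:

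- re-solving on a small sample of troublesome points (Clarkson, 1995);
- filtering with capped weights (Freund, 1995; Domingo and Watanabe, 2000);
- training later voters on the errors of earlier ones in a recursive pattern (Simon, 2015; Hanneke, 2016).

## 2. The Fit and Vote algorithms

We assume $\emptyset\in C$. Adding this concept preserves both intersection closedness and $d$. A closure is stored as a minimal spanning set, which has at most $d$ points (Helmbold et al., 1990, Corollary 1). To add a point, we insert it and then delete, one at a time, points lying in the closure of the rest. Thus we need only test membership in closures of at most $d+1$ points.

Fix a target of depth $p$. Put $T_0=X$, $T_i=c_1\cap\cdots\cap c_i$ for $1\le i\le p$, and $T_i=\emptyset$ for $i>p$. Let $Y_i$ be the set of positive instances if $i$ is odd, and the set of negative instances if $i$ is even. Since $T_{i-1}-T_i\subseteq Y_{i-1}$, we have

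$$T_{i-1}\cap Y_i\subseteq T_i\qquad(i\ge1).\tag{1}$$

DEFINITION. For $i\ge1$, an *$i$-set* is the closure of a finite subset of $T_i$. The only $0$-set is $X$. Let $I=(a,b]$ be an interval of integers, called *levels*, and let $U$ be an $a$-set. A *chain on $I$ below $U$* is a sequence $U=h_a\supseteq h_{a+1}\supseteq\cdots\supseteq h_b$ in which each $h_i$ is an $i$-set. Its *error set* is

$$E(h)=\bigcup_{i\in I}\,(h_{i-1}-h_i)\cap Y_i .$$

Every $i$-set is contained in $T_i$. Whether a labeled example belongs to $E(h)$ can be decided from $h$. A chain on $(0,q]$ represents the nested difference of $h_1,\dots,h_q$, which lies in $\mathrm{DIFF}^{\le p}(C)$. If $h_q=\emptyset$, as must happen when $q>p$, then $E(h)$ is exactly the set that this hypothesis misclassifies.

DEFINITION. A *filter* is a function $f:X\to[0,1]$ that can be evaluated on labeled examples. It *accepts* an example $x$ with probability $f(x)$, using a fresh coin. For the distribution $P$ of the examples, write $P[f;A]=\int_A f\,dP$ and $P[f]=P[f;X]$.

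Both algorithms have three parameters:

- the number of levels $q$, a power of two;
- an integer $D\ge qd$;
- a power of sixteen $w\ge w_0$, where $w_0$ is a sufficiently large absolute constant, itself a power of sixteen.

Put $w_s=w^{2^{s-1}}$ for $s\ge1$, and let $J$ be the number of $s\ge1$ with $w_s^2\le q$. Then

$$w_1\cdots w_{s-1}=w_s/w,\qquad w_{J+1}^2>q,\qquad J=O(\log\log 4q).$$

For $1\le s\le J$, divide $(0,q]$ into $w_s^2$ equal intervals, called *$s$-blocks*. A *$(J+1)$-block* is a single level. Each of these partitions refines the previous one.

**Description of the Fit algorithm.** The input consists of filters $f_1,\dots,f_J$, positive numbers $\mu_1,\dots,\mu_J,\xi$, and a stored set $S$ of examples. The aim is a chain with small error under $P$ and under every filter, and with no error on $S$.

A short block has small VC dimension, so $D$ stored examples train it accurately. However, the errors of the many blocks add up. To control the sum, we sample only outside a *core* $Z$ that is already known to pass through the block. We enlarge the core until it almost stops growing. The error of the block can then be charged to the mass that the block classifies, and these masses are disjoint. Accordingly, the *score* of a chain $h$ on an $s$-block $(a,b]$ is

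$$\mathrm{score}(h)=\frac1{\mu_s}\Big(P[f_s;E(h)]-\frac{P[f_s;h_a-h_b]}{2w_s}\Big).$$

Figure 1 gives the details, with $N_s=\lfloor w_s^7D/\mu_s\rfloor$. Every instruction to read examples draws fresh ones. An empty average is zero.

> **Fit.** Return $\mathrm{Sweep}_1((0,q],X,\emptyset,S)$.
>
> **$\mathrm{Sweep}_s(I,U,Z,S)$.** For each $s$-block $I'\subseteq I$, in increasing order, call $\mathrm{Block}_s(I',U',Z,S)$. Here $U'$ is the last set of the chain built so far, initially $U$. Return the concatenation.
>
> **$\mathrm{Block}_{J+1}(\{i\},U,Z,S)$.** Read $\lfloor wqD/\xi\rfloor$ examples. Starting from $Z$, add to the closure each of these examples and each member of $S$ that lies in $U\cap Y_i$. Return the result as $h_i$.
>
> **$\mathrm{Block}_s(I,U,Z,S)$, for $s\le J$.** Set $Z_0=Z$. For $j=1,\dots,4w_s^2$:
>
> 1. Read $N_s$ examples. Let $R_j$ be the first $D$ accepted by $f_s\mathbf 1_{U-Z_{j-1}}$, or all those accepted if there are fewer.
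> 2. Set $h^j=\mathrm{Sweep}_{s+1}(I,U,Z_{j-1},S\cup R_j)$. Let $Z_j$ be its last set, and discard $R_j$.
> 3. Estimate $\mathrm{score}(h^j)$ by its empirical average over $N_s$ further examples.
>
> Retain only the current core and the chain with the least estimate so far. Return that chain.

*Figure 1. The Fit algorithm.*

**Description of the Vote algorithm.** The input is a number $\epsilon\in(0,1]$. Put $M=64J+2$, and let $K$ be the least power of two with $K\ge4M$. The algorithm calls Fit $K$ times, obtaining *voters* $g_1,\dots,g_K$, and outputs their majority.

Each instance $x$ has a *credit*, initially $M$. After voter $g_k$ is built, the credit falls by two if $x\in E(g_k)$ and rises by one otherwise. It is then truncated to $[0,M]$. The credit of an example is computed from the stored voters when needed. Let $B_z$ be the set of instances whose current credit is at most $z$. Define

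$$m_0=K\epsilon,\qquad m_{z+1}=w_s^{1/4}m_z\quad\text{for }64(s-1)\le z<64s .$$

Each call to Fit uses the current sets $B_z$ and the inputs

$$\mu_s=m_{64(s-1)}=K\epsilon\Big(\frac{w_s}{w}\Big)^{16},\qquad 
f_s=\frac1{64}\sum_{z=64(s-1)}^{64s-1}\frac{\mu_s}{m_{z+2}}\mathbf 1_{B_{z+2}},\qquad 
\xi=\frac{m_{64J}}2.\tag{2}$$

Let $F_k$ be the set of points of $E(g_k)$ whose credit was at most one just before $g_k$ was built. Place the voters, from left to right, at the leaves of a complete binary tree. For a node $v$, let $\varphi_v(x)$ be the fraction of leaves $k$ below $v$ with $x\in F_k$. Vote calls $\mathrm{Visit}(\text{root},\emptyset)$, shown in Figure 2. There $\lambda=120\kappa$, where $\kappa$ is the absolute constant of Lemma 2.

> **$\mathrm{Visit}(v,S)$.** If $v$ is leaf $k$, obtain $g_k$ from Fit with the inputs (2) and the stored set $S$. Otherwise let $v$ have depth $j$ (the root has depth zero) and children $v',v''$.
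>
> 1. Call $\mathrm{Visit}(v',S)$.
> 2. Read $\lceil\lambda D/(3^j\epsilon)\rceil$ examples. Put those with $\varphi_{v'}(x)\ge2^{-j-4}$ in a *pool* $Q$ of capacity $16\lambda KD(2/3)^j+12D$. Drop any excess.
> 3. Call $\mathrm{Visit}(v'',S\cup Q)$, and then discard $Q$.

*Figure 2. The recursion of the Vote algorithm.*

## 3. Performance criteria

Examples are drawn independently from an unknown distribution $P$ and labeled by the target. We make the usual measurability assumptions (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989). An example that is not stored cannot be read again. We use four criteria.

1. The *sample size* is the number of examples read to obtain error at most $\epsilon$ with probability at least $1-\delta$.
2. The *instantaneous mistake bound* $\widehat{\mathbf{MI}}(t)$ is the supremum, over targets and distributions, of the probability of a wrong prediction on trial $t$.
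3. The *cumulative mistake bound* $\widehat{\mathbf{MT}}(t)$ is the corresponding supremum of the expected number of mistakes in $t$ trials.
4. The *storage* is the largest number of examples held at once, including those that represent the hypothesis.

Our storage bounds hold on every run. Besides examples and the markers dividing them into lists, Vote keeps $O(J+1)$ numbers of $O(\log(wD/\epsilon))$ bits each.

The VC dimension of $\mathrm{DIFF}^{\le p}(C)$ is at most $pd$, and this value is attained by some classes (Helmbold et al., 1990, Lemma 3 and the preceding remark). For these classes, even a learner with unlimited storage needs sample size $\Omega((pd+\log(1/\delta))/\epsilon)$ (Ehrenfeucht, Haussler, Kearns and Valiant, 1989). It also has $\widehat{\mathbf{MI}}(t)=\Omega(pd/t)$ for large $t$ (Haussler, Littlestone and Warmuth, 1994). This is the sense in which our rates are optimal.

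## 4. The performance of the Fit and Vote algorithms

We begin with a dimension bound and two standard sampling facts.

LEMMA 1. For fixed $I$ and $U$, the error sets of the chains on $I$ below $U$ form a family of VC dimension at most $2|I|d$.

*Proof.* On the instances of one label, $E(h)$ agrees with the union of the shells $h_{i-1}-h_i$ of one parity. For one parity this union is a nested difference of depth at most $|I|$. For the other it is the complement in $U$ of such a difference. Hence a shattered set has at most $|I|d$ points of each label. □

LEMMA 2. There is an absolute constant $\kappa\ge1$ such that each of the following holds with probability at least $1-e^{-L}$, for all $L\ge1$ and $\theta>0$.

1. Let $A\subseteq T_i$ with $i\ge1$. Read $n\ge\kappa(d+L)/\theta$ examples, and let $h$ be the closure of those in $A$. Then $P(A-h)\le\theta$.
2. Let $\mathcal E$ have VC dimension at most $V$, where $V\ge1$. Let $f$ be a filter with $P[f]\le r\theta$, where $r\ge2$. Read $n\ge\kappa(V\ln r+L)/\theta$ examples and keep the first $m$ accepted, where $\kappa r(V\ln r+L)\le m\le\infty$. Then every $E\in\mathcal E$ containing no kept example has $P[f;E]\le\theta$.

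*Proof.* The Closure algorithm has error $O((d+L)/n)$ with probability $1-e^{-L}$ (Darnstädt, 2015; Bousquet et al., 2020). If $A$ is nonempty, Part 1 follows by applying this bound to $c_i$, after moving all mass outside $A$ to a new point that belongs to no concept.

Part 2 is trivial if $P[f]\le\theta$. Otherwise put $\rho=\theta/P[f]\in[1/r,1)$. By Blumer et al. (1989), with probability $1-e^{-L}/2$, a sample of $N\ge V$ independent points meets every member of $\mathcal E$ whose probability exceeds

$$\frac2N\Big(V\log_2\frac{2eN}V+\log_2(4e^L)\Big).$$

This quantity is at most $\rho$ for $N=\lceil\kappa_0(V\ln r+L)/\rho\rceil$, with $\kappa_0$ absolute. For large $\kappa$ we have $m\ge N$ and $nP[f]\ge\max(2N,\kappa L)$. A Chernoff bound then gives at least $N$ accepted examples with probability $1-e^{-L}/2$. These are independent draws from $f\,dP/P[f]$, and the claim follows. □

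The next lemma is the central step.

LEMMA 3. Fit returns a chain $g$ on $(0,q]$ with $E(g)\cap S=\emptyset$. It stores $O((J+1)D)$ examples in addition to $S$, and reads at most

$$\frac{wq^5D}{\xi}+\sum_{s=1}^J\frac{2w_s^{15}D}{\mu_s}\tag{3}$$

examples. If $P[f_s]\le\mu_s$ for all $s$, then with probability at least $1-e^{-10D}$,

$$P(E(g))\le\xi\qquad\text{and}\qquad P[f_s;E(g)]\le\mu_s/w_s\quad(1\le s\le J).$$

*Proof.* Consider a call on $(a,b]$ in which $U$ is an $a$-set and $Z\subseteq U$ is a $b$-set. We claim that it returns a chain below $U$ whose sets all contain $Z$ and whose error set avoids the stored set passed to it. At a single level $i$, the points whose closure is taken lie in $T_i$, by (1). They also lie in $U$, and hence so does their closure. The claim follows for that call. It passes to the other calls by induction, since a $b$-set is an $i$-set for $1\le i\le b$. In particular, $Z_0\subseteq Z_1\subseteq\cdots\subseteq U$ within each call of $\mathrm{Block}_s$.

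*Resources.* Each active call holds at most one buffer of $D$ examples and a constant number of chains and cores. The recursion has depth $O(J+1)$, which gives the storage bound. The total number of rounds in all calls of $\mathrm{Block}_s$ is

$$w_s^2\prod_{j\le s}4w_j^2\le w_s^2(w_1\cdots w_s)^3\le w_s^8 .$$

Similarly, there are $q\prod_{s\le J}4w_s^2\le q^4$ calls of $\mathrm{Block}_{J+1}$. This proves (3).

*Error under $P$.* Apply Part 1 of Lemma 2 to $A=U\cap Y_i$. It shows that a call of $\mathrm{Block}_{J+1}$ leaves an error set of probability at most $\xi/q$, except with probability $e^{-20D}$. (This is trivial if $\xi\ge q$.) If all these calls succeed, then $P(E(g))\le\xi$.

*The score of one block.* Fix $s\le J$. We may assume $\mu_s<w_s$, since otherwise the assertion about $f_s$ is trivial. Then $N_s\mu_s\ge w_s^7D/2$. Put

$$\nu(A)=\frac{P[f_s;A]}{\mu_s},\qquad\gamma=\frac1{2w_s},\qquad\tau=\frac1{4w_s^3},$$

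so that $\nu(X)\le1$. In a call of $\mathrm{Block}_s$, say that round $j$ is *good* if

$$\nu(E(h^j))\le\max\{\gamma\,\nu(U-Z_{j-1}),\ \tau\}.\tag{4}$$

The set $E(h^j)$ lies in $U-Z_{j-1}$ and avoids $R_j$. Use Lemma 1 and Part 2 of Lemma 2 with

$$V=2D/w_s^2,\qquad L=20D/w_s^2,\qquad r=2w_s,\qquad m=D,$$

and with $\theta$ equal to $\mu_s$ times the right side of (4). The hypotheses hold for large $w_0$, since $r(V\ln r+L)=O(D\log w_s/w_s)$ and $N_s\theta\ge w_s^4D/8$. Thus, given the past, a round is bad with probability at most $\exp(-20D/w_s^2)$. As $w_s^2\le D$, the probability that at least half the rounds are bad is at most

$$2^{4w_s^2}e^{-40D}\le e^{-20D}.$$

Suppose that more than half are good. The sets $Z_j-Z_{j-1}$ are disjoint, so some good round has $\nu(Z_j-Z_{j-1})\le1/(2w_s^2)$. For this round,

$$\mathrm{score}(h^j)=\nu(E(h^j))-\gamma\,\nu(U-Z_j)\le\max\{\gamma\,\nu(Z_j-Z_{j-1}),\tau\}=\tau .$$

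A score estimate averages independent variables whose absolute values and second moments are at most $1/\mu_s$. By Bernstein's inequality, it is off by more than $\tau/2$ with probability at most $2\exp(-N_s\mu_s\tau^2/12)\le e^{-20D}$. If no estimate is off by this much, the returned chain has score at most $2\tau$.

*Summing over blocks.* Over the whole recursion we have excluded at most $5q^4$ events, each of probability at most $e^{-20D}$. Since $q\le D$, their union has probability at most $e^{-10D}$. Suppose that none occurs. The restriction of $g$ to any $s$-block $(a,b]$ was returned by a call of $\mathrm{Block}_s$ with $U=g_a$, so it has score at most $2\tau$. The sets $g_a-g_b$ are disjoint. Therefore

$$\nu(E(g))\le\sum_{(a,b]}\big(2\tau+\gamma\,\nu(g_a-g_b)\big)\le2\tau w_s^2+\gamma=\frac1{w_s}.\qquad\square$$

Call a run of Fit *successful* if it satisfies the error bounds of Lemma 3.

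LEMMA 4. As long as all runs of Fit within Vote have been successful, the next run has $P[f_s]\le\mu_s$ for all $s$, and every voter built so far has $P(F_k)\le K\epsilon/2$. Moreover, on every run of Vote, a point in at least half of the sets $E(g_k)$ has $\varphi_{\mathrm{root}}(x)\ge1/8$.

*Proof.* We show by induction that $P(B_z)\le m_z$ for $0\le z<M$. Initially these sets are empty. The induction hypothesis and (2) give $P[f_s]\le\mu_s$.

Let the next run be successful and return $g$. For $64(s-1)\le z<64s$ with $s\le J$, we have $m_{z+2}\le w_s^{3/4}m_z$. Hence

$$P(B_{z+2}\cap E(g))\le\frac{64\,m_{z+2}}{w_s}\le\frac{m_z}2.$$

For $z\ge64J$ the same final bound follows from $P(E(g))\le\xi$. The case $z=0$ gives the bound on $P(F_k)$. For $z<M$, the updated set $B_z$ is contained in $B_{z-1}\cup(B_{z+2}\cap E(g))$, where $B_{-1}=\emptyset$. Both parts have probability at most $m_z/2$, completing the induction.

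Now let $x$ lie in $n\ge K/2$ of the sets $E(g_k)$ and in $n'$ of the sets $F_k$. Its credit falls by exactly two on $n-n'$ occasions, and rises on at most $K-n$ occasions. The final credit is nonnegative, so $0\le M+K-n-2(n-n')$. Thus $2n'\ge3n-K-M\ge K/4$. □

Lemma 4 and Markov's inequality bound the error of the majority by $O(K\epsilon)$. The pools remove the factor $K$.

LEMMA 5. Vote reads at most $4w^{17}D/\epsilon$ examples and stores $O((J+1)D)$. With probability at least $1-e^{-5D}$, the points lying in at least half of the sets $E(g_k)$ have total probability at most $8^6\epsilon$.

*Proof.* Substitute (2) into (3) and use $w_{J+1}^{16}>q^8$. Each run of Fit reads at most

$$\frac{D}{K\epsilon}\Big(2w^{17}+2w^{16}\sum_s\frac1{w_s}\Big)\le\frac{3w^{17}D}{K\epsilon}$$

examples. There are $2^j$ nodes of depth $j$, so filling the pools takes at most $3\lambda D/\epsilon+K$ examples. Also $K\le8D$: if $J=0$ then $K=8$, and otherwise $K<512J+16\le q$. The sample bound follows.

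The pools present at any moment belong to one path of the tree, and their capacities sum to $O(KD)$. The voters occupy at most $KD$ examples. Together with Lemma 3, this gives the storage bound.

For the error bound we exclude certain events in the order in which they are decided. Each has conditional probability at most $e^{-10D}$, provided no earlier one has occurred. First, we exclude unsuccessful runs of Fit, using Lemmas 3 and 4.

Second, we exclude the overflow of a pool. At depth $j$, Markov's inequality gives $P(\varphi_{v'}\ge2^{-j-4})\le2^{j+3}K\epsilon$. The number of eligible examples is therefore binomial with mean at most $\bar n=8\lambda KD(2/3)^j+1$. It exceeds $2\bar n+10D$ with probability at most $e^{-10D}$, and the capacity is at least $2\bar n+10D$.

The remaining events arise in proving the following claim, by induction in the order in which nodes are completed. If $v$ has depth $j$, then

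$$P(\varphi_v\ge\alpha)\le3^j\epsilon\,\alpha^{-6}\qquad\text{for all }\alpha\in\Lambda_j=\{3^i2^{-j-3}:0\le i\le j\}.\tag{5}$$

We may assume $\alpha\le1$. At a leaf, (5) follows from Lemma 4, since $K=2^j$.

At an internal node, both $\alpha/2$ and $3\alpha/2$ belong to $\Lambda_{j+1}$. Put $A=\{\varphi_{v'}\ge\alpha/2\}$ and $\theta=3^j\epsilon\alpha^{-5}/5$. The set $A$ is determined before the pool of $v$ is drawn, and by induction $P(A)\le(960/\alpha)\theta$. Apply Part 2 of Lemma 2 with

$$f=\mathbf 1_A,\qquad r=960/\alpha,\qquad V=2D,\qquad L=10D,\qquad m=\infty.$$

Enough examples are read, because $\lambda=120\kappa$ and $24\alpha^{-5}\ge2\ln(960/\alpha)+10$. Exclude the failure of this application. All examples from $A$ enter the pool, and the error set of every voter below $v''$ avoids the pool. So each such voter has $P(A\cap E(g_k))\le\theta$. Markov's inequality gives

$$P\big(A\cap\{\varphi_{v''}\ge\alpha/2\}\big)\le2\theta/\alpha .$$

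If $\varphi_v\ge\alpha$, then either one child has value at least $3\alpha/2$, or both have value at least $\alpha/2$. Consequently

$$P(\varphi_v\ge\alpha)\le\Big(6\big(\tfrac23\big)^6+\tfrac25\Big)3^j\epsilon\alpha^{-6}\le3^j\epsilon\alpha^{-6},$$

which proves (5).

We have excluded at most $K(2+\log_2K)\le64D^2$ events, and $64D^2e^{-10D}\le e^{-5D}$. Apply (5) at the root with $\alpha=1/8$, and use Lemma 4. □

THEOREM 1. Let $C$ be intersection closed with VC dimension $d$, let $\epsilon,\delta\in(0,1)$, and put $\Delta=pd+\ln(1/\delta)$. In one pass, Vote learns $\mathrm{DIFF}^{\le p}(C)$ to error $\epsilon$ with probability at least $1-\delta$, with either of the following guarantees.

1. The sample size is $O(\Delta/\epsilon)$ and the storage is $O(\Delta\log\log4p)$. The hypothesis is a majority of $O(\log\log4p)$ members of $\mathrm{DIFF}^{\le p}(C)$.
2. For any chosen $\beta\in(0,1]$, the sample size is $O(p^\beta\Delta/\epsilon)$ and the storage is $O(\Delta\log(2/\beta))$.

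All implied constants are absolute. The number of operations and closure tests is polynomial in $\Delta/\epsilon$.

*Proof.* Let $q$ be the least power of two exceeding $p$, and let $D=qd+\lceil\ln(1/\delta)\rceil$. Run Vote with input $\epsilon/8^6$. Every voter has an empty last set, so the majority errs only on points in at least half of the sets $E(g_k)$. Lemma 5 with $w=w_0$ gives Part 1.

For Part 2, let $w$ be the least power of sixteen that is at least $\max(w_0,q^{\beta/17})$. Then $w^{17}=O(p^\beta)$ and $2^J\le17/\beta$.

Each run of Fit makes $O(q^4)$ recursive calls. The work per call and per example is polynomial in $D$ and $\log(1/\epsilon)$. □

## 5. Extensions to on-line prediction

### 5.1. Predicting when the depth is unknown

The on-line algorithm knows only $d$. It keeps a guess $q$, initially $1$, and an *incumbent* hypothesis, initially $\emptyset$. Epoch $k=0,1,\dots$ consists of $2n$ trials, where $n=2^k$. The incumbent makes all the predictions during the epoch.

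Put $c=4w_0^{17}$. If $n\ge cqd$, the first $n$ trials are used to run Vote with $w=w_0$, $D=qd$ and $\epsilon=cqd/n$. Its output is the *challenger*. If $n<cqd$, the challenger is $\emptyset$.

If some voter has a nonempty last set, the algorithm multiplies $q$ by four and keeps the incumbent. Otherwise it counts the mistakes of the incumbent and the challenger on the last $n$ trials, and keeps the better one.

THEOREM 2. For targets in $\mathrm{DIFF}^{\le p}(C)$, this algorithm has storage $O(pd\log\log4p)$, and for all $t\ge1$,

$$\widehat{\mathbf{MI}}(t)=O(pd/t),\qquad\widehat{\mathbf{MT}}(t)=O(pd\log2t).$$

*Proof.* A nonempty $q$-set implies $q\le p$. Hence $q\le4p$ at all times, and Lemma 5 gives the storage bound.

Suppose two hypotheses with errors $a\le b$ are compared on $n$ examples. If $b>4a$, Chernoff bounds at the threshold $nb/2$ show that the worse one is kept with probability at most $2e^{-nb/12}$. In all cases, the expected error of the one kept is at most $4a+2be^{-nb/12}\le4a+9/n$.

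At the start of epoch $k$, let $W_k$ be the error of the incumbent multiplied by $2^k/(qd)$. Condition on everything up to the middle of the epoch. There are three cases.

- If $q$ is increased, then $W_{k+1}=W_k/2$.
- If $q$ is unchanged and the challenger has error at most $8^6cqd/n$, then the conditional mean of $W_{k+1}$ is at most $8^7c+18$.
- Otherwise the conditional mean is at most $8W_k+18$. By Lemma 5, this case has probability at most $e^{-5}$ given the earlier epochs.

Therefore

$$\mathbb E W_{k+1}\le\big(\tfrac12+8e^{-5}\big)\mathbb E W_k+8^7c+18 .$$

The coefficient is less than $0.6$ and $W_0\le1$, so $\mathbb EW_k=O(1)$. Trial $t$ lies in an epoch with $2^k\ge t/4$, which gives the instantaneous bound. Summing over trials gives the cumulative bound. □

### 5.2. The rate of the Space Efficient algorithm

The Space Efficient algorithm of Helmbold et al. (1990) starts with all sets $h_i$ empty and predicts with their nested difference. After a mistake on $x$, it adds $x$ to the first $h_i$ not containing it and takes the closure. By (1), its hypothesis is always a chain. A change at one level can expose a fresh learning problem at the next, and we show that this costs a logarithmic factor per level. Let $H_t$ be the $t$-th harmonic number.

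THEOREM 3. For targets in $\mathrm{DIFF}^{\le p}(C)$, the Space Efficient algorithm satisfies

$$\widehat{\mathbf{MI}}(t)\le\frac1t\sum_{i=1}^p i\,d^iH_t^{\,i-1}.$$

Let $C$ consist of $\emptyset$ and the quadrants $(-\infty,a]\times(-\infty,b]$, so that $d=2$. Then for each fixed $p$, as $t\to\infty$,

$$\widehat{\mathbf{MI}}(t)=\Theta\big((\log t)^{p-1}/t\big),\qquad\widehat{\mathbf{MT}}(t)=\Theta\big((\log t)^p\big).$$

*Proof of the upper bounds.* Let $\pi_i(t)$ be the probability that trial $t$ changes $h_i$. Every mistake changes one of $h_1,\dots,h_p$.

We use the corner argument of Helmbold et al. (1990). Fix $A\subseteq T_i$. Among $n$ examples, at most $d$ lie in $A$ and outside the closure of the other examples from $A$, because each of these belongs to every spanning set. By symmetry, the last example has this property with probability at most $d/n$. In particular, $\pi_1(t)\le d/t$.

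Suppose trial $t$ changes $h_i$, where $i\ge2$. Let $s<t$ be the last trial that changed $h_{i-1}$, and let $A$ be $h_{i-1}\cap Y_i$ just after trial $s$. Every example from $A$ in trials $s+1,\dots,t-1$ lies in $h_i$ after its trial. So the $t$-th example lies in $A$ and outside their closure. For fixed $s$, given the first $s$ trials, this last event has probability at most $d/(t-s)$. Hence $\pi_i(t)\le\sum_{s<t}\pi_{i-1}(s)\,d/(t-s)$. Iterating, with sums over positive integers,

$$\pi_i(t)\le\sum_{\ell_1+\cdots+\ell_i=t}\frac{d^i}{\ell_1\cdots\ell_i}
=\frac{d^i}t\sum_{\ell_1+\cdots+\ell_i=t}\frac{\ell_1+\cdots+\ell_i}{\ell_1\cdots\ell_i}\le\frac{i\,d^iH_t^{\,i-1}}t .$$

Summing over $i$, and then over trials, proves the upper bounds.

*Proof of the lower bounds.* Write $\langle u,v\rangle_i$ for the point $(u-i,\ v-i+1)$ if $i$ is odd, and for the same point with its coordinates exchanged if $i$ is even. Let $c_i$ be the quadrant with corner $\langle1,1\rangle_i$. These quadrants are nested. For offsets in $[0,1)$, comparing coordinates shows the following.

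- The point $\langle u,v\rangle_i$ lies in $c_i-c_{i+1}$.
- The quadrant with this corner contains every $\langle u',v'\rangle_j$ with $j\ge i+2$.
- It contains $\langle u',v'\rangle_{i+1}$ exactly when $v'\le u$.

Suppose the first $p$ examples are the *base points* $\langle0,0\rangle_1,\dots,\langle0,0\rangle_p$, in that order. By induction over later trials, each $h_i$ then has a corner $\langle u_i,v_i\rangle_i$, and a point $\langle u,v\rangle_i$ can change only $h_i$. Put $u_0=0$, and use only $v=0$ at level one. A change requires $v\le u_{i-1}$, and it occurs if in addition $u>u_i$.

Let $m=\lfloor\frac12\log_2t\rfloor-1$, so that $4\cdot2^{2m}\le t<16\cdot2^{2m}$. Consider strictly decreasing sequences $\sigma=(k_1,\dots,k_i)$ of integers in $(m,2m]$, with $1\le i\le p$. Choose numbers $u(\sigma)\in(0,1)$ that increase strictly in lexicographic order among sequences of equal length. Give the empty sequence the value $0$. Assign probability $2^{-k_i}$ to the point

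$$x_\sigma=\langle u(k_1,\dots,k_i),\ u(k_1,\dots,k_{i-1})\rangle_i .$$

For large $t$ these probabilities sum to at most $pm^p2^{-m}\le1/2$. Divide the remaining mass equally among the base points.

Fix $\sigma$ of length $p$, and let $\sigma_i$ be its prefix of length $i$. A *rival at level $i$* is a point indexed by $(k_1,\dots,k_{i-1},k)$ with $k>k_i$. For times $p=t_0<t_1<\cdots<t_p$, consider the following event.

1. The first $p$ examples are the base points in order.
2. For each $i$, trial $t_i$ presents $x_{\sigma_i}$.
3. For each $i$, neither $x_{\sigma_i}$ nor any rival at a level at most $i$ appears strictly between $t_{i-1}$ and $t_i$.

We claim that on this event $u_i<u(\sigma_i)$ before trial $t_i$, and $u_i=u(\sigma_i)$ from then through trial $t_p$. Use induction on $i$. Up to time $t_{i-1}$, a non-base point can enter $h_i$ only if its prefix of length $i-1$ precedes $\sigma_{i-1}$, so its index precedes $\sigma_i$. Afterwards its prefix may also equal $\sigma_{i-1}$. Rivals are then excluded, so its index is at most $\sigma_i$, with equality first at $t_i$. That trial does change $h_i$, proving the claim. In particular, trial $t_p$ is a mistake on $x_\sigma$.

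The points forbidden between $t_{i-1}$ and $t_i$ have total probability at most $3\cdot2^{-k_i}$. So if every gap $\ell_i=t_i-t_{i-1}$ is at most $16\cdot2^{k_i}$, the event has probability at least

$$(2p)^{-p}\prod_{i=1}^p2^{-k_i}\big(1-3\cdot2^{-k_i}\big)^{\ell_i}\ \ge\ a_p\prod_{i=1}^p2^{-k_i},$$

where $a_p>0$ depends only on $p$. For fixed $\sigma$, different gap vectors give disjoint events.

For the cumulative bound, sum over $1\le\ell_i\le2^{k_i}$. Then $t_p\le p+t/2\le t$. Each of the $\binom mp$ points $x_\sigma$ thus causes a mistake by trial $t$ with probability at least $a_p$. Hence $\widehat{\mathbf{MT}}(t)\ge a_p\binom mp$.

For the instantaneous bound, take $k_1=2m$. Sum over $1\le\ell_i\le2^{k_i}$ for $i\ge2$, choosing $\ell_1$ so that $t_p=t$. This choice satisfies $1\le\ell_1\le16\cdot2^{k_1}$. Events for different $\sigma$ are disjoint, since they present different points on trial $t$. Hence

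$$\widehat{\mathbf{MI}}(t)\ge a_p\binom{m-1}{p-1}2^{-2m}=\Omega\big((\log t)^{p-1}/t\big).\qquad\square$$

## 6. Conclusions and open problems

The optimal rates for nested differences do not require total recall. They can be attained efficiently, from closure tests alone, with a number of stored examples that depends on neither the accuracy nor the number of trials. In the on-line setting, and in the batch setting when $\delta\ge e^{-pd}$, this number is $O(pd\log\log 4p)$. The original Space Efficient algorithm stores only $pd$ examples, but loses a factor $(\log t)^{p-1}$ in its rate.

Three questions remain.

1. Does storage $O(pd)$ suffice for the optimal rate? With that storage and $\delta\ge e^{-pd}$, Theorem 1 comes within a factor $p^\beta$ for every fixed $\beta>0$.
2. Can the term $\ln(1/\delta)$ be removed from the batch storage bound without increasing the sample size?
3. Our proofs use independent examples. Can the same storage give the instantaneous bound of Total Recall when a fixed set of examples is presented in random order?

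## References

Ameur, F., Fischer, P., Höffgen, K.-U., and Meyer auf der Heide, F. (1996). Trial and error: A new approach to space-bounded learning. *Acta Informatica, 33*, 621–630.

Auer, P. (1997). Learning nested differences in the presence of malicious noise. *Theoretical Computer Science, 185*, 159–175.

Auer, P. and Ortner, R. (2007). A new PAC bound for intersection-closed concept classes. *Machine Learning, 66*, 151–163.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Proceedings of COLT*, 582–609.

Clarkson, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM, 42*, 488–499.

Darnstädt, M. (2015). The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters, 115*, 458–461.

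Domingo, C. and Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. *Proceedings of COLT*.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation, 82*, 247–261.

Floyd, S. (1989). Space-bounded learning and the Vapnik-Chervonenkis dimension. *Proceedings of COLT*.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation, 121*, 256–285.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research, 17*(38), 1–15.

Haussler, D., Littlestone, N., and Warmuth, M.K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation, 115*, 248–292.

Helmbold, D., Sloan, R., and Warmuth, M.K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning, 5*, 165–196.

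Rawal, D. and Zhivotovskiy, N. (2026). Majority-of-three is optimal. arXiv:2606.13614.

Schapire, R.E. (1990). The strength of weak learnability. *Machine Learning, 5*, 197–227.

Simon, H.U. (2015). An almost optimal PAC algorithm. *Proceedings of COLT*.
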